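# Confirming Covariance Change Points Against All Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A large likelihood ratio shows that a time series does not fit one stationary kernel. It confirms a change point only if every other stationary kernel can be ruled out too. We determine when this is possible without losing evidence. We construct a test whose false alarm probability is bounded, at every sample size and level, under **all** stationary Gaussian Processes (GPs). No smoothness, mixing or ergodicity is assumed of the null. For a covariance break between regular kernels in $n$ samples, let $J\gg\log n$ be the log likelihood ratio against the best-fitting stationary spectrum. If $J=o(n)$, our test rejects all stationary GPs at the optimal level $e^{-(1-o(1))J}$. Otherwise no test does. In the online problem with false alarm rate $1/\gamma$, a detector that knows neither kernel can match an oracle that knows both exactly when the pre-change history is much longer than $\log\gamma$.

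## 1 Introduction

*Change point detection* (CPD) asks whether the law of a sequence has changed. For dependent data this is delicate, because a stationary process with long-range correlations can produce a path that appears to change.

Bayesian online CPD (BOCPD) [Adams and MacKay, 2007; Saatçi et al., 2010] computes the posterior probability of a change within a chosen GP model. Han et al. [2019] proposed to *confirm* covariance changes by a likelihood ratio test, following work on mean changes by Keshavarz et al. [2018]. Their theoretical thresholds require known kernels and bounded observations. They also observe that rejecting a misspecified null does not establish a change. We take up that difficulty by making every stationary GP part of the null.

For known laws, the optimal detection delay is asymptotically $\log\gamma$ divided by a Kullback–Leibler (KL) rate [Lorden, 1971; Lai, 1998]. Optimal procedures with both laws unknown are available for independent observations [Lai and Xing, 2010; Saha and Ramdas, 2026]. These are the closest results to ours, but their optimal detectors do not cover arbitrary serial dependence. Nonparametric tests for dependent data [Picard, 1985; Preuss et al., 2015; Casini and Perron, 2021; Boniece et al., 2026] are calibrated asymptotically, under regularity assumptions on the null.

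We prove three results for the unrestricted null.

- After a long history, evidence against all stationary GPs accumulates at least at the KL rate. This holds for any two kernels and any dependence between the segments (Theorem 3.1).
- For regular kernels, with any break location and any size of change, the full likelihood ratio evidence is attainable if and only if it is $o(n)$ (Theorem 3.2).
- The oracle delay is attainable if and only if the history is much longer than $\log\gamma$ (Theorem 4.1).

Our main tool is a filter that removes few frequencies and gives an arbitrary stationary GP a bounded covariance operator. It is a regularized version of the Christoffel-function filter that Ostrovskii [2024] built for shift-invariant subspaces.

## 2 Background

### 2.1 GP Models and Assumptions

All processes are real, centered and indexed by the integers. Integrals and $L^p$ norms refer to normalized Lebesgue measure on the circle. A stationary GP has a finite symmetric spectral measure $\mu$. Its law is $\mathbb P_\mu$, and $n$ consecutive values have covariance
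$$T_n(\mu)=\Big(\int e^{i(s-t)\lambda}\,d\mu\Big)_{s,t\le n}.$$

A statistic $E\ge0$ is *valid* if $\mathbb E_\mu E\le1$ for **every** $\mu$. It is then an e-value [Vovk and Wang, 2021], and rejecting when $E\ge1/\alpha$ has level $\alpha$. Conversely, any level-$\alpha$ test gives the valid statistic $\mathbb I(\text{reject})/\alpha$.

Under the alternative $\mathbb Q$, the data follow a stationary GP with spectral measure $F$ up to time $\nu$, and one with spectral measure $G$ afterwards. Let $f,g$ be the densities of the absolutely continuous parts. Their KL rate is
$$D(g\|f)=\frac12\int\Big(\frac gf-1-\log\frac gf\Big).$$
The integrand is $0$ where both densities vanish and $\infty$ where exactly one does.

The periodogram of $x\in\mathbb R^n$ is $I_x(\lambda)=n^{-1}|\sum_tx_te^{it\lambda}|^2$. We write $\Phi_n$ for the Fejér kernel, so that $\mathbb E_\mu I_x=\mu*\Phi_n$, and put $V_m=2\Phi_{2m}-\Phi_m$. The Fourier coefficients of $V_m$ lie in $[0,1]$, equal $1$ for $|j|\le m$, and vanish for $|j|\ge2m$. Also $\|V_m\|_1\le3$.

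A trigonometric polynomial $a=\sum_ja_je^{ij\lambda}$ acts as the filter $(aX)_t=\sum_ja_jX_{t-j}$, which turns $\mu$ into $|a|^2\mu$. Finite vectors are padded with zeros before filtering.

### 2.2 Optimal CPD Against a Given Kernel

We state optimality in the following *regular model*. Fix distinct positive Lipschitz spectral densities $f,g$. Radial Basis Function (RBF) kernels with observation noise are examples. The first $\nu=\nu_n$ samples have spectral density $f$. The other $m=n-\nu$ are independent of them and have spectral density
$$g_n=f+\delta_n(g-f),\qquad 0<\delta_n\le1.$$
This is the structural break of Han et al. [2019], with a size that may shrink. Define
$$J_n=\min_h\{\nu D(f\|h)+mD(g_n\|h)\}.$$
The minimizer is $h_n=(\nu f+mg_n)/n$, so
$$J_n=\frac12\int(n\log h_n-\nu\log f-m\log g_n)\asymp\delta_n^2\min(\nu,m).\tag{1}$$
The usual change-of-measure argument gives the following bound.

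**Lemma 2.1.** *In the regular model, let $h$ be a convex combination of $f$ and $g$, and let $K=\nu D(f\|h)+mD(g_n\|h)$. There is $C=C(f,g)$ such that, for all $r>0$ and all events $B$ determined by $X_{1:n}$,*
$$\mathbb Q(B)\le e^{K+C+r}\,\mathbb P_h(B)+C(K+1)/r^2.$$

All proofs not given in the text are in Appendix A.

## 3 CPD of the Covariance Against All Kernels

### 3.1 Motivational Examples

Let $X_t$ be white noise plus $Y(t/n)$, where $Y$ is a GP with an RBF kernel. This process is stationary. The law of $Y$ has full support in $C[0,1]$, so with probability bounded away from zero it is near $0$ initially and near $1$ later. The likelihood ratio for a variance change in white noise is then exponentially large. A valid test must therefore check more than a likelihood ratio.

Gaussianity is essential. Concatenating independent copies of $X_{1:n}\sim\mathbb Q$ and shifting time uniformly gives a stationary law that dominates $\mathbb Q/n$. Against all stationary processes, the log evidence is thus at most $\log n+O_{\mathbb Q}(1)$.

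### 3.2 Filtering an Arbitrary Kernel

**Definition 1.** A *mask* is an even trigonometric polynomial $\psi$ with $0\le\psi\le1$. Its *loss* is $\int(1-\psi)$. For $\Sigma\succeq0$ and $\kappa>0$, put $d_\kappa(\Sigma)=\operatorname{tr}\Sigma(\kappa\,\mathrm{Id}+\Sigma)^{-1}$.

**Lemma 3.1.**

(i) *For every spectral measure $\rho$, integer $b\ge1$ and $\kappa>0$, there is a mask $\psi$ of degree less than $b$ and loss $d_\kappa(T_b(\rho))/b$ such that*
$$T_\ell(\psi^2\rho)\preceq\frac{\kappa(\ell+b)}{4b}\,\mathrm{Id}\qquad\text{for all }\ell.$$

(ii) *If $Z\sim N(0,\Sigma)$ and $\mathbb P(\|Z\|^2\le r)\ge e^{-L}$, then for all $\beta,\kappa>0$,*
$$d_\kappa(\Sigma)\le\frac{r/\beta+2L}{\log(1+\kappa/\beta)}.$$

The mask depends on the unknown kernel, so a test cannot apply it. Instead, the test checks that no mask of small loss would change the data much.

**Definition 2.** A vector $x\in\mathbb R^n$ is *$\eta$-diffuse* if $\int I_x\le4$ and $\|(\sqrt{I_x}-\eta^{-2})_+\|_2\le\eta$.

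For such a vector and any mask of loss $\omega$, Parseval's identity gives
$$\|x-\psi x\|\le\sqrt n\,(\eta+\eta^{-2}\sqrt\omega).\tag{2}$$

### 3.3 Likelihood Ratio Test After a Long History

A *template* $\theta=(k,a,h,h')$ consists of an integer $k\ge k_0$, a filter $a=\sum_{j=0}^pa_je^{ij\lambda}$, and two even trigonometric polynomials $h,h'$ with values in $[0,1]$. All coefficients are rational, and $k_0\ge3$ is an absolute constant. The polynomials $h,h'$ are guesses for the spectra of $aX$ before and after the change. For $m\ge k$, set
$$\eta=2^{-k^{20}},\qquad N=k\eta^{-8}m,\qquad b=\lfloor m/k\rfloor,\qquad \ell=m-2b.$$

At time $t$, let $y$ be the last $m$ values of $aX$, and let $x$ be the $3N$ values of $aX$ ending at $t-m-p$. Let $x^\circ$ be the middle third of $x$. Let $y^\circ$ be $y$ with $b$ values removed from each end. The event that the history fits the template is
$$\mathcal A=\{x\text{ is }\eta\text{-diffuse and }\|I_{x^\circ}*V_m-h\|_1\le\eta\}.$$

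The next lemma is the central step. Any kernel with a non-negligible chance of producing such a history agrees with $h$ on the test window, once a few frequencies are masked.

**Lemma 3.2.** *If $\mathbb P_\mu(\mathcal A)\ge e^{-km}$, there is a mask $\psi$ of degree less than $b$ and loss at most $Ck^{-18}$ such that $\Sigma=T_\ell(\psi^2\mu)$ satisfies*
$$\Sigma\preceq T_\ell(h)+k^{-18}\mathrm{Id},\qquad\|\Sigma-T_\ell(h)\|_{\rm tr}\le Ck^{-18}m.$$
*Here $C$ is absolute and $\|\cdot\|_{\rm tr}$ is the trace norm.*

Put $\Gamma=T_\ell(h+1/k)$, $\Gamma'=T_\ell(h'+1/k)$ and $\Omega=\Gamma^{-1}-\Gamma'^{-1}$. Define a smoothed log likelihood ratio by
$$2\Lambda(v)=v^T\Omega v+\frac{\operatorname{tr}\Omega}{k}+\log\frac{\det\Gamma}{\det\Gamma'},$$
and let
$$e(\theta,m,t)=\mathbb I(\mathcal A)\,\mathbb I(y\text{ is }k^{-3}\text{-diffuse})\,\exp\min\{\Lambda(y^\circ)-m/k,\ km\}.$$
Enumerate the templates as $\theta_1,\theta_2,\dots$, and sum over the terms for which enough data exist:
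$$W_t=\sum_{i\le t}\sum_m\frac{e(\theta_i,m,t)}{2^i\,m(m+1)}.$$

**Theorem 3.1.** *Each $e(\theta,m,t)$, and hence each $W_t$, is valid. Let $F,G$ be arbitrary spectral measures, with arbitrary dependence between the segments. If $m\to\infty$ and $\nu/m\to\infty$, then*
$$\mathbb Q(\log W_{\nu+m}\ge D'm)\to1\qquad\text{for every }D'<D(g\|f).$$

The theorem includes long-memory kernels, band-limited kernels and kernels with periodic components.

### 3.4 Test for Small Changes

When $\delta_n\to0$, the allowance $m/k$ exceeds the available evidence. We then use a contrast whose mean nearly vanishes under every stationary law.

A *contrast template* $(k,j,a,\varphi)$ consists of integers $3\le j\le k-4$, a filter $a$ as above, and a nonzero even trigonometric polynomial $\varphi$ with rational coefficients and $\|\varphi\|_\infty\le k\|\varphi\|_2$.

Let $z$ be a stretch of $aX$ made of $k$ blocks of length $b$, and now put $N=kb$. Let $z^\circ$ omit the first and last blocks. Let $A$ consist of blocks $3,\dots,j$, and $B$ of blocks $j+2,\dots,k-2$. Define
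$$S(z)=\frac1\sigma\int\varphi\,(I_{z_B}-I_{z_A}),\qquad\sigma^2=2\|\varphi\|_2^2\Big(\frac N{|A|}+\frac N{|B|}\Big),$$
$$\mathcal C=\Big\{\int I_z^8\le k,\ \ \int(I_{z^\circ}-2)^2\le2+k^{-8}\Big\}.$$

**Lemma 3.3.** *There is $s_0=s_0(k,\varphi)\in(0,1)$ such that, for every integer $1\le L\le s_0^2N$, the following statistic is valid:*
$$e'=\mathbb I(\mathcal C)\,\mathbb I\big(S(z)\ge\sqrt{L/N}\big)\,e^{(1-1/k)L/2}.$$

### 3.5 Tests for the Covariance Structural Break

Let $W_t^{\rm rev}$ be $W_t$ computed from $X_n,\dots,X_1$. Our final statistic is
$$E_n=\frac13\Big(\frac1n\sum_{t\le n}W_t+\frac1n\sum_{t\le n}W_t^{\rm rev}+\frac1{n^4}\sum e'\Big).$$
The last sum runs over the first $n$ contrast templates in a fixed enumeration, and over all admissible $b$, $L$ and positions of $z$. The statistic uses no knowledge of the kernels or of the location or size of the change.

**Theorem 3.2.** *The statistic $E_n$ is valid for every $n$. In the regular model, suppose that $J_n/\log n\to\infty$.*

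(a) *Every valid sequence $E_n'$ satisfies $\mathbb Q(\log E_n'\ge(1+\varepsilon)J_n)\to0$ for all $\varepsilon>0$.*

(b) *If $J_n=o(n)$, then $\log E_n/J_n\to1$ in probability.*

(c) *If $\delta_n\to\delta>0$ and $\nu/n\to q\in(0,1)$, there is $c>0$ such that $\mathbb Q(\log E_n\ge cJ_n)\to1$, while every valid sequence satisfies*
$$\limsup_n\mathbb Q\big(\log E_n'\ge(1-c)J_n\big)<1.$$

*Consequently, a valid sequence with $\log E_n'/J_n\to1$ in probability exists if and only if $J_n=o(n)$.*

The loss in (c) comes from a mixture of rough kernels that imitates the break better than $h_n$ does. A related advantage of mixtures over single nulls is known for independent multi-sample problems [Hao et al., 2024].

## 4 Confirmatory Online CPD

### 4.1 The Algorithm

At each time $t$, compute $W_t$, and confirm a change at
$$\tau=\min\{t:W_t\ge\gamma\}.$$
The only input is $\gamma$.

### 4.2 Theoretical Analysis

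**Non-stationary Case**

**Theorem 4.1.** *Let $\gamma\to\infty$ and $D=D(g\|f)>0$.*

(a) *For arbitrary $F,G$ and arbitrary dependence between the segments, if $\nu/\log\gamma\to\infty$, then*
$$\mathbb Q(\tau\le\nu+\log\gamma/D')\to1\qquad\text{for every }0<D'<D.$$

*Now consider the regular model with $\delta_n=1$, and any stopping time $\tau'$.*

(b) *If $\mathbb P_f(\tau'=t)\le1/\gamma$ for all $t$, then $\mathbb Q(\nu<\tau'\le\nu+(1-\varepsilon)\log\gamma/D)\to0$ for every $\varepsilon>0$.*

(c) *If $\mathbb P_\mu(\tau'=t)\le1/\gamma$ for all $t,\mu$, and $\nu=O(\log\gamma)$, then $\mathbb Q(\nu<\tau'\le\nu+(1+\varepsilon)\log\gamma/D)\to0$ for some $\varepsilon>0$.*

Part (b) applies to an oracle that knows both kernels, so the delay in (a) is optimal. Part (c) shows that the condition on the history is necessary.

**Stationary Case**

**Theorem 4.2.** *Under every stationary GP, $\mathbb P(\tau=t)\le1/\gamma$ for all $t$, and $\mathbb E\tau\ge\gamma/2$. If the threshold $\gamma$ is replaced by $t(t+1)/\alpha$, the probability of ever confirming a change is at most $\alpha$.*

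*Proof.* Apply Markov's inequality to $W_t$ and sum over $t$. For the mean, $\mathbb E\tau\ge\sum_{n\ge0}(1-n/\gamma)_+\ge\gamma/2$. ∎

In particular, an alarm before the change has probability at most $\nu/\gamma$.

## 5 Conclusion

A regular covariance break can be confirmed against all stationary GPs with no first-order loss exactly when its evidence is sublinear in the sample size. Our tests establish this statistical limit, but their constants are far too large for practical use, and we report no experiments. Practical constants and the exact exponent in Theorem 3.2(c) remain open.

## A Proofs for Sections 2, 3 and 4

We use four classical facts.

**(F1) Transport** [Talagrand, 1996]. Let $U$ be Gaussian with covariance at most $\kappa\,\mathrm{Id}$, and let an event have probability at least $e^{-L}$. Then $U$ conditioned on the event can be coupled with an unconditioned copy $\tilde U$ so that $\mathbb E\|U-\tilde U\|^2\le2\kappa L$.

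**(F2) Concentration** [Ledoux, 2001]. If $U$ is Gaussian with covariance at most $\mathrm{Id}$ and $\mathbb P(U\in\mathcal G)\ge1/2$, then $\mathbb P(\operatorname{dist}(U,\mathcal G)>r)\le e^{-r^2/2}$.

**(F3) M. Riesz's theorem** [Zygmund, 1959]. For $1<p<\infty$, restricting Fourier coefficients to an interval is bounded on $L^p$, uniformly in the interval.

**(F4) Szegő's theorems** [Gray, 2006]. For positive continuous $u$, $\log\det T_n(u)\ge n\int\log u$. For positive even trigonometric polynomials $u,v$, the KL divergence of $N(0,T_n(v))$ from $N(0,T_n(u))$ is $nD(v\|u)+o(n)$.

We also use three properties of $d_\kappa$. It is at most $\operatorname{tr}\Sigma/\kappa$. By eigenvalue interlacing, it does not increase on passing to a principal submatrix. It is subadditive, because $\operatorname{tr}\Sigma(\kappa\,\mathrm{Id}+\Sigma+\Sigma')^{-1}\le d_\kappa(\Sigma)$.

### Proof of Lemma 2.1

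For even Lipschitz $u,v$,
$$\operatorname{tr}T_n(u)T_n(v)=\sum_j(n-|j|)_+u_jv_j=n\int uv+O(\|u'\|_2\|v\|_2).$$
Apply $\log x\le x-1$ to the eigenvalues of $T_n(h)T_n(1/h)$, and apply (F4) to $1/h$. This gives $\log\det T_n(h)\le n\int\log h+C$.

The block matrix with diagonal blocks $T_n(h),T_n(1/h)$ and off-diagonal blocks $\mathrm{Id}$ is positive semidefinite. Hence $T_n(h)^{-1}\preceq T_n(1/h)$. Inserting these bounds and (F4) in the Gaussian KL formula gives $\mathrm{KL}(\mathbb Q\|\mathbb P_h)\le K+C$.

Let $x_i$ be the eigenvalues of $T_n(h)^{-1}\mathrm{Cov}_{\mathbb Q}(X_{1:n})$, which are bounded. Under $\mathbb Q$, the log likelihood ratio has mean $\frac12\sum(x_i-1-\log x_i)$ and variance $\frac12\sum(x_i-1)^2$. The variance is therefore at most a constant times the mean. Split $B$ according to whether the log likelihood ratio exceeds its mean by $r$, and use Chebyshev's inequality. ∎

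### Proof of Lemma 3.1

(i) Put $R=\kappa(\kappa\,\mathrm{Id}+T_b(\rho))^{-1}$ and
$$\psi(\lambda)=\frac1b\sum_{s,t}R_{st}e^{i(s-t)\lambda}.$$
Since $0\preceq R\preceq\mathrm{Id}$, this is a mask. Its loss is $1-\operatorname{tr}R/b=d_\kappa(T_b(\rho))/b$.

Let $X\sim\mathbb P_\rho$, and let $v$ be supported on $\ell$ consecutive integers. Then
$$\sum_tv_t(\psi X)_t=\frac1b\sum_wv_w^TRX_w,$$
where $w$ runs over intervals of length $b$. Since $RT_b(\rho)R\preceq(\kappa/4)\mathrm{Id}$, each summand has standard deviation at most $\sqrt\kappa\|v_w\|/2$. Fewer than $\ell+b$ summands are nonzero, and $\sum_w\|v_w\|^2=b\|v\|^2$. The triangle and Cauchy–Schwarz inequalities bound the variance by $\kappa(\ell+b)\|v\|^2/(4b)$.

(ii) We have
$$\det(\mathrm{Id}+\Sigma/\beta)^{-1/2}=\mathbb Ee^{-\|Z\|^2/(2\beta)}\ge e^{-L-r/(2\beta)}.$$
By concavity, each eigenvalue $x$ satisfies
$$\frac x{\kappa+x}\le\min(1,x/\kappa)\le\frac{\log(1+x/\beta)}{\log(1+\kappa/\beta)}.$$
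Sum over the eigenvalues. ∎

### Proof of Lemma 3.2

In the lemma and in the validity proofs, $\mu$ denotes the spectral measure of the filtered process $aX$, which we rename $X$. Constants in this proof are absolute. Recall that $km=\eta^8N$.

*Step 1: mask the history.* On $\mathcal A$, integrating $I_{x^\circ}*V_m$ gives $\|x^\circ\|^2\le2N$. Apply Lemma 3.1 at length $N$ with $\beta=\kappa=\eta^{-6}$. It gives a mask $\chi$ of degree less than $N$ and loss at most $6\eta^6$, with
$$T_N(\chi^2\mu)\preceq\tfrac12\eta^{-6}\mathrm{Id}.$$
Write $\mu_0=\chi^2\mu$ and $\mu_1=(1-\chi)^2\mu$. Let $U$ be $\chi X$ on the middle third of the history. It depends only on $x$, and (2) gives
$$\|x^\circ-U\|\le6\eta\sqrt N\quad\text{on }\mathcal A.\tag{3}$$

*Step 2: identify the retained part.* By (F1) and (3), we can couple $x$, conditioned on $\mathcal A$, with $\tilde U\sim N(0,T_N(\mu_0))$ so that $\mathbb E\|\tilde U-x^\circ\|^2\le49\eta^2N$. For $u,v\in\mathbb R^N$,
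$$\|I_u-I_v\|_1\le\|u-v\|(\|u\|+\|v\|)/N.\tag{4}$$
Hence $\mathbb E\|I_{\tilde U}*V_m-h\|_1\le C\eta$. Jensen's inequality gives $\|\mu_0*\Phi_N*V_m-h\|_1\le C\eta$. In particular, $\mu_0$ has mass at most $C$.

Comparing Fourier coefficients shows that
$$V_m-\Phi_N*V_m=\frac{2m}N(V_m-\Phi_{2m}*V_m).$$
The right side has $L^1$ norm at most $12m/N\le\eta$. Therefore
$$\|\mu_0*V_m-h\|_1\le C\eta.\tag{5}$$

*Step 3: bound the dimension of the removed part.* Split the middle third into $N/m$ windows of length $m$. By (3), on $\mathcal A$ the process $(1-\chi)X$ has squared norm at most $72\eta^2m$ on at least half of them. By stationarity, any one window has this property with probability at least $e^{-km}/2$. Lemma 3.1(ii) with $\beta=\eta^2$ gives
$$d_{\eta^{3/2}/2}(T_m(\mu_1))\le\frac{Ckm}{\log(1/\eta)}\le Ck^{-19}m.\tag{6}$$

*Step 4: mask the test window.* Let $\Delta=(\mu_0*V_m-h)_+$ and $\rho=2\Delta+2\mu_1/\eta$. We have $\mu\le(1+\eta)\mu_0+(1+1/\eta)\mu_1$ and $T_m(\mu_0)=T_m(\mu_0*V_m)$. Thus
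$$T_m(\mu)\preceq T_m(h+\eta)+T_m(\rho).\tag{7}$$
By (5), (6) and subadditivity,
$$d_{\sqrt\eta}(T_b(\rho))\le d_{\sqrt\eta}(T_m(\rho))\le C\sqrt\eta\,m+Ck^{-19}m.$$
Since $b\ge m/(2k)$, Lemma 3.1(i) gives a mask $\psi$ of degree less than $b$ and loss at most $Ck^{-18}$, with $T_\ell(\psi^2\rho)\preceq k\sqrt\eta\,\mathrm{Id}$.

If $v$ is supported on the central $\ell$ positions of the test window, then $\psi v$ is supported inside the window. Evaluating (7) at $\psi v$ yields
$$\Sigma\preceq T_\ell(h)+(\eta+k\sqrt\eta)\mathrm{Id}\preceq T_\ell(h)+k^{-18}\mathrm{Id}.$$
Finally, $\psi^2$ has degree less than $m$, so by (5),
$$\frac{\operatorname{tr}\Sigma}\ell\ge\int\psi^2d\mu_0=\int\psi^2(\mu_0*V_m)\ge\int h-Ck^{-18}.$$
The positive semidefinite matrix $T_\ell(h)+k^{-18}\mathrm{Id}-\Sigma$ therefore has trace at most $Ck^{-18}m$. The trace norm bound follows. ∎

### Proof of validity in Theorem 3.1

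If $\mathbb P_\mu(\mathcal A)<e^{-km}$, the cap $e^{km}$ already gives $\mathbb E_\mu e\le1$. Otherwise take $\psi,\Sigma$ from Lemma 3.2. Let $U\sim N(0,\Sigma)$ be $\psi X$ at the positions of $y^\circ$.

Since $\Sigma\preceq\Gamma$, we can add an independent $U'\sim N(0,\Gamma-\Sigma)$. The density ratio of $N(0,\Gamma')$ to $N(0,\Gamma)$, evaluated at $U+U'$, has mean one. Jensen's inequality over $U'$ gives
$$\mathbb E\exp\big(\Lambda(U)+\tfrac12\operatorname{tr}\Omega(T_\ell(h)-\Sigma)\big)\le1.$$
As $\|\Omega\|\le k$, it follows that $\mathbb Ee^{\Lambda(U)}\le e^{Ck^{-17}m}$.

When $y$ is $k^{-3}$-diffuse, (2) gives $\|y^\circ-U\|\le Ck^{-3}\sqrt m$, and both vectors have norm at most $2\sqrt m$. Thus $|\Lambda(y^\circ)-\Lambda(U)|\le Cm/k^2$. We obtain
$$\mathbb E_\mu e\le\exp(Cm/k^2-m/k)\le1$$
once $k_0\ge C$. ∎

### Proof of the growth rate in Theorem 3.1

**Lemma A.1.** *Given $0<D'<D(g\|f)$ and $\varepsilon>0$, there is a template $\theta$ such that*
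$$\mathbb Q\big(e(\theta,m,\nu+m+p)<e^{D'm}\big)\le\varepsilon$$
*for all large $m$ and all $\nu\ge3N+p$. This remains true if $G$ is replaced by measures converging to $G$ in total variation. If all the measures have uniformly bounded densities, the probability tends to zero.*

The lemma implies the theorem. Indeed, $\nu/m\to\infty$ supplies enough history for any fixed template, and the weights in $W_t$ cost only $O(\log m)$.

*Proof.* Let $w=(f+g)^{-1/2}$ where $f+g>0$. Set $w=0$ elsewhere, and also on a symmetric null set carrying the singular parts. Then $w^2F$ and $w^2G$ have densities $\tilde f,\tilde g\le1$, and $D(\tilde g\|\tilde f)=D(g\|f)$. By Fatou's lemma, we can fix $k>\max(k_0,D')$ and $D''$ with
$$D'<D''<(1-2/k)\,D(\tilde g+1/k\,\|\,\tilde f+1/k)-1/k.\tag{8}$$

Approximate $\tilde f,\tilde g$ in $L^1$ by admissible $h,h'$, so that (8) also holds for them. Approximate $w$ in $L^2(F+G)$ by an even rational trigonometric polynomial, and shift it to obtain $a$. In this way the measures
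$$\big||a|^2F-h\big|,\qquad\big||a|^2G-h'\big|\tag{9}$$
can be given arbitrarily small mass while $k$ stays fixed.

First suppose that $x,y$ have spectral densities exactly $h,h'$. Strengthen the conditions in the definition of $e$ by replacing the energy bound $4$ with $3$ and halving the tolerances on their right sides. Also require $\Lambda(y^\circ)-m/k\ge D''m$. Each of $x,y$ meets its strengthened conditions with probability at least $1/2$ for large $m$, by the following estimates.

- The energy condition fails with probability at most $1/3$.
- We have $(\sqrt I-\eta^{-2})_+^2\le\eta^4I^2$ and $\mathbb EI^2\le3$. The second diffuseness condition thus fails with probability at most $12\eta^2$ for $x$, and likewise $12k^{-6}$ for $y$.
- At each frequency, $I_{x^\circ}*V_m$ is a quadratic form whose matrix has squared Frobenius norm at most $4m/N$. Its variance is at most $8m/N$, and its mean tends uniformly to $h$. The fit condition fails with probability at most $6\eta^3+o(1)$.
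- The mean of $\Lambda(y^\circ)$ is $\mathrm{KL}(N(0,\Gamma')\|N(0,\Gamma))$, and its variance is at most $k^2m/2$. By (F4) and (8), its condition fails with probability $o(1)$.

By Parseval's identity, (4) and $\|\Omega\|\le k$, there is $r>0$, depending only on $k$ and $D''-D'$, with the following property. If $x,y$ are within $r\sqrt m$ of vectors meeting the strengthened conditions, then $e\ge e^{D'm}$. By (F2), the ideal vectors above are within $r\sqrt m/2$ of such vectors with probability tending to one.

Two stationary GPs with measures $\mu,\mu'$ can be coupled by sharing a component with measure $\mu\wedge\mu'$. Their difference is then a stationary GP with measure $|\mu-\mu'|$. Couple the actual $x$ and $y$ with the ideal vectors in this way, separately. If the masses in (9) are small enough, each difference has expected squared norm at most $\min(\varepsilon,1)r^2m/16$.

Markov's inequality and a union bound prove the first claim. Only the masses in (9) were used, which gives the second claim. With bounded densities, the squared norms have variance $O(m)$, and Chebyshev's inequality gives the third. ∎

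### Proof of Lemma 3.3

Constants here depend only on $k$ and $\varphi$. Put $s=\sqrt{L/N}$, $\kappa=s^{-3/4}$, $\ell=N-2b$ and $\hat v=N^{-1/2}\sum_tv_te^{it\lambda}$. We may assume $\mathbb P_\mu(\mathcal C)\ge e^{-L}$, since otherwise the claim is immediate.

*Step 1: construct a mask.* On $\mathcal C$, Hölder's inequality gives $\|z\|^2\le CN$ and
$$\|z-\psi z\|^2\le CN\omega^{7/8}\tag{10}$$
for every mask $\psi$ of loss $\omega$. Lemma 3.1, at length $b$ with $\beta=\kappa$, gives a mask $\chi$ of loss at most $C(1/\kappa+s^2)\le Cs^{3/4}$, with $T_N(\chi^2\mu)\preceq C\kappa\,\mathrm{Id}$.

By (10), on $\mathcal C$ the process $(1-\chi)X$ has squared norm at most $CNs^{21/32}$ on an interior block. Apply Lemma 3.1 again, to $\rho=(1-\chi)^2\mu$. We get a mask $\psi$ of degree less than $b$ and loss
$$\omega\le C(s^{45/32}+s^2)\le Cs^{4/3},$$
with $T_N(\psi^2\rho)\preceq C\kappa\,\mathrm{Id}$.

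Let $U$ be $\psi X$ at the positions of $z^\circ$. Since $\psi^2\mu\le2\chi^2\mu+2\psi^2\rho$, its covariance is at most $C\kappa\,\mathrm{Id}$.

*Step 2: the mask barely changes the contrast.* On $\mathcal C$ we have $\|\psi\hat z\|_{16}\le\|\hat z\|_{16}\le C$ and
$$\|(1-\psi)\hat z\|_{16/15}\le C\omega^{7/8}\le Cs^{7/6}.$$
By (F3), these bounds survive restriction to $A$ and $B$. Hölder's inequality gives
$$|S(z)-S(U)|\le Cs^{7/6}\quad\text{on }\mathcal C.\tag{11}$$

*Step 3: the masked process is nearly white.* Use (F1) to couple $z$, conditioned on $\mathcal C$, with an unconditioned copy $\tilde U$ of $U$. Put $v=\tilde U-z^\circ$, and in this step take norms over both frequency and randomness. By (F1) and (10),
$$\|\hat v\|_2^2\le C(\kappa s^2+s^{7/6})\le Cs^{7/6}.$$
Gaussian moment bounds and (F3) give $\|\hat v\|_{16}\le C\sqrt\kappa$. By interpolation,
$$\|\hat v\|_4\le\|\hat v\|_2^{3/7}\|\hat v\|_{16}^{4/7}\le Cs^{1/28}.$$
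Hence $\|I_{\tilde U}-I_{z^\circ}\|_2\le Cs^{1/28}$. For small $s_0$, this yields $\mathbb E\int(I_{\tilde U}-2)^2\le2+2k^{-8}$.

Every centered complex Gaussian variable satisfies $\mathbb E|Z|^4\ge2(\mathbb E|Z|^2)^2$. Thus $\mathbb E(I_{\tilde U}-2)^2\ge2+2(\mathbb EI_{\tilde U}-1)^2$. If $r_i$ are the autocovariances of $U$, Parseval's identity gives
$$\sum_{|i|<\ell}(1-|i|/\ell)^2\big(r_i-\mathbb I(i=0)\big)^2\le k^{-8}.$$
Lags within $A\cup B$ have $1-|i|/\ell\ge2/k$. The covariance $\Sigma$ of $U$ on $A\cup B$ therefore satisfies $\|\Sigma-\mathrm{Id}\|_F\le\sqrt N/(2k^3)$. Also $|r_i|\le r_0\le2$.

*Step 4: apply a Chernoff bound.* Write $S(U)=U^TMU/N$, where
$$M=\sigma^{-1}\operatorname{diag}\Big(-\frac N{|A|}T_{|A|}(\varphi),\ \frac N{|B|}T_{|B|}(\varphi)\Big).$$
Then $\|M\|_F^2\le N/2$ and $\|M\|\le k^2/\sqrt8$. Hence $\|M\Sigma\|_F^2\le\frac N2(1+\frac1{4k})^2$.

By stationarity, the two terms of $S(U)$ have the same mean up to their Fejér weights, so $|\mathbb ES(U)|\le C/N$. The eigenvalues $x_i$ of $s\Sigma^{1/2}M\Sigma^{1/2}$ thus satisfy
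$$\Big|\sum x_i\Big|\le Cs,\qquad\sum x_i^2\le\frac L2\Big(1+\frac1{4k}\Big)^2,\qquad\max|x_i|\le Cs^{1/4}.$$
For small $s_0$,
$$\log\mathbb Ee^{NsS(U)}=-\tfrac12\sum\log(1-2x_i)\le\sum x_i+(1+Cs^{1/4})\sum x_i^2.$$
With (11) and $L\ge1$, Markov's inequality gives
$$\log\mathbb P_\mu(\mathcal C,\ S(z)\ge s)\le-L+\frac L2\Big(1+\frac1{4k}\Big)^2+CLs^{1/6}.$$
For small $s_0$, this is at most $-(1-1/k)L/2$. ∎

### Proof of Theorem 3.2

Validity follows from Theorem 3.1, Lemma 3.3 and the time reversibility of stationary GPs. Part (a) is Lemma 2.1 with $h=h_n$ and $r=\varepsilon J_n/2$.

**Part (b).** By passing to subsequences, assume $\delta_n\to\delta$ and $\nu/n\to q$. The weights in $E_n$ cost $O(\log n)=o(J_n)$.

Suppose $\delta>0$. By (1), $q\in\{0,1\}$. If $q=1$, expanding (1) gives $J_n\sim mD(f+\delta(g-f)\|f)$, and Lemma A.1 applies. The case $q=0$ follows by time reversal. The proof of Lemma A.1 treats convergence of $F$ exactly as it treats convergence of $G$.

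Suppose $\delta=0$, and put $u=g/f-1$. Expanding (1) gives
$$J_n\sim\frac{\delta_n^2\|u\|_2^2}{4(1/\nu+1/m)}.$$
Fix $\varphi$ close to $u$ in $L^2$, and then a small $\varepsilon>0$. Let $b=\lfloor\varepsilon\min(\nu,m)\rfloor$. Take $j=\min(\lfloor\nu/b\rfloor-1,\lceil\varepsilon^{-2}\rceil)$ blocks before the break, and $k-j=\min(\lfloor m/b\rfloor,\lceil\varepsilon^{-2}\rceil)$ blocks after it. Only finitely many pairs $(j,k)$ occur, all with $k\ge1/\varepsilon$, and
$$1/|A|+1/|B|\le(1+C\varepsilon)(1/\nu+1/m).$$

Choose $a$ with $\||a|^2f-1\|_\infty\le\beta$, where $\beta$ is small in terms of $\varepsilon$. The covariance of $z$ is bounded by a constant depending only on $f,g$. By Markov's inequality, $\int I_z^8\le k$ fails with probability at most $C\varepsilon$.

Let $\Sigma=\mathrm{Cov}(z^\circ)$. Only $p$ filtered values straddle the break, so $\|\Sigma-\mathrm{Id}\|_F^2\le C\beta^2N$ for large $n$. Write $z^\circ=\xi+\zeta$, with $\xi$ white noise of length $\ell=N-2b$ and $\zeta=(\Sigma^{1/2}-\mathrm{Id})\xi$. Then $\mathbb EI_\zeta\le C$ and $\int\mathbb EI_\zeta\le C\beta^2$, so $\mathbb E\int I_\zeta^2\le C\beta^2$.

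The integral $\int(I_\xi-2)^2$ equals the average of its integrand over the $2\ell$ multiples of $\pi/\ell$. In $(0,\pi)$, the ordinates at even multiples are independent standard exponentials, as are those at odd multiples. The integral therefore tends to $2$ in probability. For small $\beta$ and large $n$, it follows that $\mathbb Q(\mathcal C)\ge1-C\varepsilon$.

Finally,
$$\mathbb ES=\frac{\delta_n}\sigma\int\varphi|a|^2(g-f)+O(1/N),\qquad\operatorname{Var}S=O(1/N).$$
Take $L=\lfloor(1-\varepsilon)N(\mathbb ES)^2\rfloor$. Then $L\to\infty$ and $L/N\to0$, so $L$ is admissible and $\mathbb Q(S\ge\sqrt{L/N})\to1$. Moreover,
$$\frac{N(\mathbb ES)^2}2\sim\frac{\delta_n^2\big(\int\varphi|a|^2(g-f)\big)^2}{4\|\varphi\|_2^2\,(1/|A|+1/|B|)}.$$
Letting $\beta\to0$, then $\varepsilon\to0$, then $\varphi\to u$ proves (b).

**Part (c).** For the first claim, use Lemma A.1 with one fixed template and a test window of length $\lfloor c'n\rfloor$, where $c'>0$ is small enough for the windows to fit.

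For the second claim, let $\lambda_j=2\pi j/n$ and $Z_j=n^{-1/2}\sum_tX_te^{it\lambda_j}$. Consider laws under which $Z_0,\dots,Z_{\lfloor n/2\rfloor}$ are independent centered Gaussians, circular except at the frequencies $0,\pi$. For any choice of variances, such a law is that of an $n$-periodic stationary GP. Let $\mathbb P^0$ be the one with variances $h_n(\lambda_j)$.

The Fourier coefficients of $f,g$ are absolutely summable. Thus under $\mathbb Q$, uniformly in $j,j'$,
$$\mathbb EZ_j\bar Z_{j'}=\frac{f(\lambda_j)}n\sum_{t\le\nu}e^{it(\lambda_j-\lambda_{j'})}+\frac{g_n(\lambda_j)}n\sum_{\nu<t\le n}e^{it(\lambda_j-\lambda_{j'})}+o(1).\tag{12}$$
Taking $j'=j$ and using (F4) and (1) gives $\mathrm{KL}(\mathbb Q\|\mathbb P^0)\le J_n+o(n)$.

Group the frequencies in $(0,\pi)$ into $n/4+O(1)$ disjoint adjacent pairs. For the pair $(j,j+1)$, put
$$Y=\frac{|Z_j|^2}{h_n(\lambda_j)}+\frac{|Z_{j+1}|^2}{h_n(\lambda_{j+1})}.$$
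Centered jointly Gaussian variables satisfy $\mathrm{Cov}(|Z|^2,|Z'|^2)\ge|\mathbb EZ\bar Z'|^2$. Hence (12) gives
$$\mathbb E(Y-2)^2\ge2+2\varrho(\lambda_j)^2-o(1),\qquad\varrho=\frac{\delta|g-f|\sin(\pi q)}{\pi\lim h_n}.$$

For each pair independently, divide both variances by $1+\varepsilon$ or by $1-\varepsilon$, with equal probability. This defines a mixture $\bar{\mathbb P}$ of stationary GPs. Each pair contributes to $\log(d\bar{\mathbb P}/d\mathbb P^0)$ the amount
$$\log(1-\varepsilon^2)+\log\cosh\Big(\varepsilon Y-\log\frac{1+\varepsilon}{1-\varepsilon}\Big)\ge\varepsilon^2\Big(\frac{(Y-2)^2}2-1\Big)-C\varepsilon^4(1+Y^4).$$
Here we used $\log\cosh x\ge x^2/2-x^4/12$. The moments of $Y$ are bounded and $\int\varrho^2>0$. For a small fixed $\varepsilon$, there is thus $c_1>0$ such that, for large $n$,
$$\mathrm{KL}(\mathbb Q\|\bar{\mathbb P})\le J_n-\frac n4\Big(\varepsilon^2\!\int\varrho^2-C\varepsilon^4\Big)+o(n)\le(1-c_1)J_n.$$

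Let $c<\min(c_1,1)$ and $B=\{\log E_n'\ge(1-c)J_n\}$. Validity gives $\bar{\mathbb P}(B)\le e^{-(1-c)J_n}$. By data processing,
$$\mathbb Q(B)(1-c)J_n-\log2\le(1-c_1)J_n,$$
which proves (c).

If $J_n$ is not $o(n)$, then by (1) the hypotheses of (c) hold along a subsequence. This proves the final assertion. ∎

### Proof of Theorem 4.1

(a) Apply Theorem 3.1 with $m=\lfloor\log\gamma/D'\rfloor$ and any rate strictly between $D'$ and $D$.

(b) Let $m=\lfloor(1-\varepsilon)\log\gamma/D\rfloor$. The event $\{\nu<\tau'\le\nu+m\}$ has $\mathbb P_f$-probability at most $m/\gamma$. Apply Lemma 2.1 with $h=f$ and $r=(\varepsilon/2)\log\gamma$.

(c) For $h=f+c(g-f)$ with small $c>0$,
$$D(f\|h)=O(c^2),\qquad D(g\|h)=D-\frac c2\int(g/f-1)^2+O(c^2).$$
Let $m=\lfloor(1+\varepsilon)\log\gamma/D\rfloor$. Since $\nu=O(\log\gamma)$, we can choose $c$, and then $\varepsilon$, so that
$$\nu D(f\|h)+mD(g\|h)\le(1-\varepsilon)\log\gamma.$$
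Lemma 2.1 now applies as in (b), with this $h$. ∎
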